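# Tight Bounds for Exchanging OWL 2 QL Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

In knowledge base exchange, a source knowledge base is translated into a target signature according to a mapping. For OWL 2 QL, deciding whether there is a universal solution with labeled nulls was known to be PSpace-hard and in ExpTime. We prove that it is ExpTime-complete, even for a fixed source ABox and a fixed target signature. We then consider universal UCQ-solutions, which need only preserve the answers to unions of conjunctive queries. We show that their existence is decidable when nulls are allowed, and that it is ExpTime-complete both with and without nulls. Finally, for both kinds of solutions with nulls, the smallest solution has doubly exponential size in the worst case.

## 1 Introduction

Data exchange is the task of restructuring a database so that it fits a target schema [FKMP05]. When the source also contains implicit knowledge, the task becomes *knowledge base exchange* [APR11, ABCRS12]: given a source knowledge base (KB) and a mapping, one looks for a KB over the target signature that carries the translated information. Such a KB need not exist, because the source may imply infinitely many facts that have no finite description in the target vocabulary. The first question is therefore *non-emptiness*, that is, whether a translation exists at all.

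Arenas, Botoeva, Calvanese and Ryzhikov [ABCR13] studied KB exchange for OWL 2 QL. Two of their notions of translation concern us here: (i) *universal solutions*, which preserve models, and (ii) *universal UCQ-solutions*, which preserve the answers to unions of conjunctive queries. Their main result on (i) is that non-emptiness is PSpace-hard and in ExpTime when the target ABox may contain labeled nulls.

Later work showed that the case without nulls is PTime-complete [ABCR16], and that checking a *given* universal UCQ-solution is ExpTime-complete [BKRWZ16]; see also [Bot14]. To our knowledge, the gap between PSpace and ExpTime has remained open, and no decision procedure was known for the non-emptiness problem for (ii) with nulls.

We prove that both problems are ExpTime-complete. We also show that solutions of doubly exponential size suffice whenever solutions exist, and that this size is sometimes necessary.

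Sections 2 and 3 fix the notation and the problems, and Section 4 compares our results with earlier work. Section 5 deals with universal solutions, Section 6 with universal UCQ-solutions, and Section 7 concludes. Full proofs are in the appendix.

## 2 Preliminaries

We use *DL-Lite*$_\mathcal R$, the logic behind OWL 2 QL [CDLLR07]. A *basic role* $R$ is a role name $P$ or its inverse $P^-$. A *basic concept* $B$ is a concept name $A$ or an expression $\exists R$. A *TBox* is a finite set of *positive inclusions* $B\sqsubseteq B'$, $R\sqsubseteq R'$ and *disjointness assertions* $B\sqsubseteq\neg B'$, $R\sqsubseteq\neg R'$. It is *positive* if it has no disjointness assertions.

A *term* is a constant or a labeled null. An *extended ABox* is a finite set of assertions $B(u)$ and $R(u,v)$, where $u,v$ are terms. It is *simple* if it has no nulls. A KB is a pair $\langle\mathcal T,\mathcal A\rangle$ of a TBox and an ABox. The semantics is the usual one, with nulls read existentially and without the unique name assumption.

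### 2.1 Queries and homomorphisms

Conjunctive queries (CQs) and their unions (UCQs) may mention constants. A *certain answer* over a KB is a tuple of constants that is an answer in every model.

A *structure* $I$ is a countable set of facts $A(u)$ and $P(u,v)$, and its *elements* are the terms occurring in it. We identify $P^-(u,v)$ with $P(v,u)$. An extended ABox is viewed as a finite structure by replacing each $\exists R(u)$ with $R(u,x)$ for a fresh null $x$. We write $\mathbf t_I(u)$ for the set of basic concepts true of $u$ in $I$, and $\mathbf r_I(u,v)$ for the set of basic roles true of $(u,v)$. Terms $u,v$ are *neighbors* if $\mathbf r_I(u,v)\neq\emptyset$. Distance, connectedness and local finiteness refer to this relation.

A *homomorphism* is a map on terms that fixes constants and preserves facts. We write:

- $I\to J$ if there is a homomorphism from $I$ to $J$;
- $(I,u)\to(J,v)$ if there is one that sends $u$ to $v$;
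- $I\to_f J$ if $I'\to J$ for every finite $I'\subseteq I$.

The symbols $\rightleftarrows$ and $\rightleftarrows_f$ mean that the relation holds in both directions.

## 3 The Exchange Framework

### 3.1 Solutions and the non-emptiness problem

We follow [ABCR13]. An *instance* consists of a mapping $\mathcal M=(\Sigma_1,\Sigma_2,\mathcal T_{12})$ and a KB $\mathcal K_1=\langle\mathcal T_1,\mathcal A_1\rangle$ over $\Sigma_1$ with a simple ABox. The signatures $\Sigma_1$ and $\Sigma_2$ are disjoint, and we assume $\Sigma_2\ne\emptyset$. Each axiom of the TBox $\mathcal T_{12}$ has its left side over $\Sigma_1$ and its right side over $\Sigma_2$. The *size* $N$ of an instance is its number of symbol occurrences. We put $\mathcal K=\langle\mathcal T_1\cup\mathcal T_{12},\mathcal A_1\rangle$.

An interpretation $\mathcal J$ of $\Sigma_2$ is a *translated model* if some model $\mathcal I$ of $\mathcal K_1$ agrees with $\mathcal J$ on all constants and satisfies $E^{\mathcal I}\subseteq E'^{\mathcal J}$ for every $E\sqsubseteq E'$ in $\mathcal T_{12}$. A KB $\mathcal K_2$ over $\Sigma_2$ is

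- a *universal solution* if its models are exactly the translated models;
- a *universal UCQ-solution* if every UCQ over $\Sigma_2$ has the same certain answers over $\mathcal K_2$ and over $\mathcal K$.

For each notion, the *non-emptiness problem* asks whether a given instance has such a solution. It has two versions, according to whether the ABox of $\mathcal K_2$ must be simple or may be extended.

### 3.2 The canonical target structure

If $\mathcal K$ is inconsistent, then any inconsistent target KB is a solution of both kinds. This case is recognized in polynomial time, so from now on we assume that $\mathcal K$ is consistent.

Let $\mathrm{ch}(\mathcal T,\mathcal A)$ be the chase of a KB (Appendix A.1), and let $U$ be the set of $\Sigma_2$-facts of $\mathrm{ch}(\mathcal K)$. The following characterizations are essentially those of [ABCR13].

**Lemma 3.1.** *Let $\mathcal K_2=\langle\mathcal T_2,\mathcal A_2\rangle$ be a KB over $\Sigma_2$.*

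*(a) If $\mathcal K_2$ is a universal solution, then $\mathcal T_2$ holds in every interpretation and $\mathcal A_2\rightleftarrows U$.*

*(b) If $\mathcal T_1\cup\mathcal T_{12}$ is positive and $\mathcal A_2\rightleftarrows U$, then $\langle\emptyset,\mathcal A_2\rangle$ is a universal solution.*

*(c) $\mathcal K_2$ is a universal UCQ-solution iff it is consistent and $\mathrm{ch}(\mathcal K_2)\rightleftarrows_f U$.*

## 4 Our Contributions

| Non-emptiness | Previously known | This paper |
|---|---|---|
| Universal solutions, simple ABoxes | PTime-complete [ABCR16] | – |
| Universal solutions, extended ABoxes | PSpace-hard, in ExpTime [ABCR13] | ExpTime-complete |
| Universal UCQ-solutions, simple ABoxes | in ExpTime, via [BKRWZ16] | ExpTime-complete |
| Universal UCQ-solutions, extended ABoxes | no upper bound | ExpTime-complete |

*Figure 1: Complexity of the non-emptiness problems.*

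Figure 1 summarizes the complexity results. In both rows with extended ABoxes, we also show that the worst-case size of a smallest solution is $2^{2^{\Theta(N)}}$. This corrects a statement in the extended version of [ABCR13], where the proof of Theorem 5.5 asserts that universal solutions of exponential size suffice. The ExpTime bound of that theorem is not affected.

Our lower bounds build on two earlier ideas. The PSpace-hardness proof of [ABCR13], following [KKLSWZ11], asks whether an infinite tree maps into a finite tree of polynomial depth. The ExpTime-hardness proof for query entailment in [BKRWZ16] uses inverse roles to look back along a computation of an alternating machine. In the latter proof the receiving tree may be infinite, whereas in our problem it is part of the structure that must have a finite equivalent. The new ingredient is a receiving tree in which every incorrect computation step is redundant, so that the tree collapses to a finite one of exponential depth.

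Our upper bound uses the generating structures and the query entailment algorithm of [BKRWZ16], subtree summaries in the style of pushdown games [Wal01], and cores of finite and infinite structures [FKP05, Bau95]. The difference between $\to$ and $\to_f$ is a known obstacle in this area [BKRWZ16, JLM22]. Those works compare two given theories, while here one of the two KBs is unknown and its ABox has no a priori size bound.

## 5 Computing Universal Solutions

By Lemma 3.1, an instance without disjointness assertions has a universal solution with nulls exactly when $U$ maps into a finite part of itself. Whether a node of $U$ is needed in that part can depend on its ancestors.

**Example 5.1.** Consider the facts $P(a,v)$, $P(t,v)$, $W(t)$, $P(a,x)$, where $v,t,x$ are nulls. The node $v$ cannot be mapped to its sibling $x$, because $x$ has no predecessor in $W$. If we add $W(a)$, then $v\mapsto x$, $t\mapsto a$ is a homomorphism, and $v$ becomes redundant.

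In our reduction, $v$ is a computation step that claims to read a certain bit. The edge $P(t,v)$ becomes a path of length $n$ whose far end carries the *opposite* bit. The step is then redundant if its claim disagrees with the bit written $n$ steps earlier. If the machine always halts, only finitely many nodes remain. A second infinite tree maps into the first one iff the machine accepts.

Call an instance *restricted* if:

- it has no disjointness assertions;
- all axioms of $\mathcal T_1$ have the form $\exists S^-\sqsubseteq\exists S'$;
- $\Sigma_2$ consists of one fixed role name and four fixed concept names;
- $\mathcal A_1$ is the fixed ABox with seven assertions obtained in Appendix B.2.

**Theorem 5.2.** *The non-emptiness problem for universal solutions with extended ABoxes is ExpTime-complete. It is ExpTime-hard already for restricted instances.*

Replacing the machine by a binary counter that branches at every step gives the second half of the next result.

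**Theorem 5.3.** *If an instance of size $N$ has a universal solution with an extended ABox, then it has one of size $2^{2^{O(N)}}$. For every $n\ge2$, there is a restricted instance of size $O(n)$ that has such solutions, and all of them have at least $2^{2^n}$ ABox assertions.*

## 6 Computing Universal UCQ-solutions

### 6.1 Solutions with null values

A universal UCQ-solution can use its TBox to describe infinite parts of $U$. It may need both a TBox and nulls.

**Example 6.1.** Let $\mathcal A_1=\{\exists S_1(a),S_3(b,c)\}$, $\mathcal T_1=\{\exists S_1^-\sqsubseteq\exists S_2,\ \exists S_2^-\sqsubseteq\exists S_2\}$ and $\mathcal T_{12}=\{S_1\sqsubseteq P,\ S_2\sqsubseteq P',\ S_3\sqsubseteq P\}$. Up to homomorphic equivalence, $U$ consists of $P(b,c)$ and a $P$-edge from $a$ followed by an infinite $P'$-path. So there is no universal solution. However,
$$\langle\{\exists P'^-\sqsubseteq\exists P'\},\ \{P(b,c),P(a,x),P'(x,y)\}\rangle$$
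with nulls $x,y$ is a universal UCQ-solution. Without nulls, the TBox would have to entail $\exists P^-\sqsubseteq\exists P'$, which gives a wrong answer at $c$.

There are only exponentially many target TBoxes, so we can try each of them. The difficulty is to decide whether some finite ABox completes a given TBox $\mathcal T$.

For the part of $U$ connected to constants, we remove redundant subtrees until no endomorphism other than the identity is left. A suitable ABox exists iff the result satisfies $\mathcal T$ and all but finitely many of its nodes look exactly like nodes created by chasing with $\mathcal T$.

For the other components of $U$, the relations $\to_f$ and $\to$ differ. For instance, every finite part of a two-way infinite path maps into a one-way infinite path, but the whole path does not. We show that each relevant component is either described by a single assertion, or reduces to the previous case after one of its nodes is turned into a constant.

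**Theorem 6.2.** *The non-emptiness problem for universal UCQ-solutions with extended ABoxes is ExpTime-complete. It is ExpTime-hard already for restricted instances. Both statements of Theorem 5.3 also hold for universal UCQ-solutions with extended ABoxes.*

### 6.2 Solutions without null values

Forbidding nulls makes non-emptiness tractable for universal solutions [ABCR16]. For universal UCQ-solutions it does not lower the complexity. Here our reduction uses a target signature that grows with the input.

**Theorem 6.3.** *The non-emptiness problem for universal UCQ-solutions with simple ABoxes is ExpTime-complete.*

## 7 Conclusions

Together with [ABCR16], our results determine the combined complexity of all four problems in Figure 1. When nulls are allowed, writing down a solution can take exponentially longer than deciding that one exists.

The upper bound in Theorem 6.2 does not use the division of $\mathcal K$ into a source and a mapping. It therefore also decides whether an arbitrary *DL-Lite*$_\mathcal R$ KB can be replaced, for UCQs over a given signature, by a KB with nulls over that signature. We have not considered target ABoxes with inequalities or negated atoms.

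## A Definitions and Preliminary Results

### A.1 Generators and the chase

The following is a variant of the generating structures of [BKRWZ16]. A *generator* $\mathbb G$ consists of:

- a finite set $\Delta$ of terms, called *base nodes*, and a finite set $F$ of facts on $\Delta$;
- a finite set $Q$ of *states*, each with a set $\lambda(q)$ of concept names and a set $\rho(q)$ of basic roles;
- a relation ${\leadsto}\subseteq(\Delta\cup Q)\times Q$.

A *node of depth $k$* is a word $uq_1\dots q_k$ with $u\in\Delta$ and $u\leadsto q_1\leadsto\dots\leadsto q_k$. Nodes of positive depth are treated as fresh nulls. The *unravelling* $\mathbb G^*$ consists of $F$ and, for each node $wq$, the facts $A(wq)$ for $A\in\lambda(q)$ and $R(w,wq)$ for $R\in\rho(q)$. It is locally finite. The generator is *ground* if $\Delta$ contains only constants, and *rooted* if moreover every $\rho(q)$ is nonempty.

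For a TBox $\mathcal T$, let $\sqsubseteq_{\mathcal T}$ be the least preorder that contains the positive inclusions of $\mathcal T$ and in which $R\sqsubseteq_{\mathcal T}S$ implies $R^-\sqsubseteq_{\mathcal T}S^-$ and $\exists R\sqsubseteq_{\mathcal T}\exists S$. Put
$$\rho_{\mathcal T}(R)=\{S\mid R\sqsubseteq_{\mathcal T}S\},\qquad \tau_{\mathcal T}(R)=\{B\mid \exists R^-\sqsubseteq_{\mathcal T}B\}.$$

Given an ABox $\mathcal A$, close it under $\sqsubseteq_{\mathcal T}$ and under the rule that $R(u,v)$ yields $\exists R(u)$. The *chase* $\mathrm{ch}(\mathcal T,\mathcal A)$ is the unravelling of the following generator.

- The base nodes are the terms of $\mathcal A$, and $F$ is the set of facts in the closure.
- The states are the basic roles. We set $\rho(R)=\rho_{\mathcal T}(R)$, and $\lambda(R)$ is the set of concept names in $\tau_{\mathcal T}(R)$.
- We have $u\leadsto S$ iff $\exists S(u)$ is in the closure, and $R\leadsto S$ iff $\exists S\in\tau_{\mathcal T}(R)$.

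We use two properties of $C=\mathrm{ch}(\mathcal T,\mathcal A)$. The first is standard [CDLLR07], and the second is immediate from the definition.

**(C1)** $C$ satisfies $\mathcal A$ and the positive inclusions of $\mathcal T$. If $J$ satisfies these inclusions, then every assignment that satisfies $\mathcal A$ in $J$ extends to a homomorphism $C\to J$. If $\langle\mathcal T,\mathcal A\rangle$ is consistent, then $C$ is a model of it, and a Boolean UCQ is entailed iff one of its CQs maps into $C$.

**(C2)** Every node $wR$ satisfies $\mathbf r_C(w,wR)=\rho_{\mathcal T}(R)$ and $\mathbf t_C(wR)=\tau_{\mathcal T}(R)$.

**Lemma A.1.** *From a ground generator $\mathbb G$ over $\Sigma_2$, one can construct in polynomial time an instance of linear size, without disjointness assertions, such that $U\rightleftarrows\mathbb G^*$.*

*Proof.* Let $\Sigma_1$ contain a copy $\hat X$ of each $X\in\Sigma_2$ and a role name $S_q$ for each state $q$. Put
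$$\mathcal A_1=\hat F\cup\{\exists S_q(a)\mid a\in\Delta,\ a\leadsto q\},\qquad \mathcal T_1=\{\exists S_p^-\sqsubseteq\exists S_q\mid p\in Q,\ p\leadsto q\}.$$
Let $\mathcal T_{12}$ consist of all $\hat X\sqsubseteq X$, all $S_q\sqsubseteq R$ with $R\in\rho(q)$, and all $\exists S_q^-\sqsubseteq A$ with $A\in\lambda(q)$. Adding $\hat F$ and all facts $S_q(w,wq)$ to $\mathbb G^*$ gives a model of $\mathcal K$. By induction on depth, it maps into every model of $\mathcal K$. Hence it is homomorphically equivalent to $\mathrm{ch}(\mathcal K)$. ∎

### A.2 Finite homomorphisms

**Lemma A.2.**

*(a) Let $I$ be the union of finite structures $I_1\subseteq I_2\subseteq\cdots$, and let $h_k:I_k\to J$ be homomorphisms such that each element of $I$ has only finitely many images under them. Then some homomorphism $I\to J$ agrees, on every finite set of elements, with infinitely many $h_k$.*

*(b) $I\to_fJ$ implies $I\to J$ if $J$ is finite, or if $J$ is locally finite and every element of $I$ is connected to a constant.*

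*(c) Let $I$ be connected and constant-free. Let $J$ be a union of structures that share no elements and fall into finitely many isomorphism types. If $I\to_fJ$, then $I\to_fJ'$ for one of these structures $J'$.*

*Proof.* Part (a) is König's lemma, and (b) follows from it. For (c), write $I$ as an increasing union of finite connected structures. Each of them maps into a single part of $J$, and some isomorphism type is used infinitely often. ∎

**Theorem A.3** ([BKRWZ16]). *Given a signature $\Sigma$ and two consistent DL-Lite$_\mathcal R$ KBs with simple ABoxes, one can decide in exponential time whether, for every CQ over $\Sigma$, all certain answers over the first KB are certain answers over the second.*

By Lemma A.1 and (C1), it follows that $\mathbb G_1^*\to_f\mathbb G_2^*$ is decidable in exponential time for ground generators with $\mathbb G_1^*$ constant-free. This covers constant-free trees given by finitely many states, on either side: attach the root to a dummy constant through a new state with $\rho=\emptyset$.

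### A.3 Proof of Lemma 3.1

We regard a structure as an interpretation whose domain is the set of all terms. The $\Sigma_1$-part of $\mathrm{ch}(\mathcal K)$ witnesses that $U$ is a translated model. If $\mathcal I$ witnesses that $\mathcal J$ is a translated model, then their union is a model of $\mathcal K$, so $U$ maps into $\mathcal J$.

(a) A translated model remains one after arbitrary facts on fresh elements are added. Hence $\mathcal T_2$ holds in every interpretation, and the translated models are the models of $\mathcal A_2$. Since $U$ is one of them, $\mathcal A_2\to U$. Since the structure $\mathcal A_2$ is one of them, $U\to\mathcal A_2$.

(b) Every translated model satisfies $\mathcal A_2$, because $\mathcal A_2\to U$. Conversely, if $\mathcal J$ satisfies $\mathcal A_2$, then $U$ maps into $\mathcal J$. Extend this map to all terms, respecting the interpretation of constants. Positive inclusions are preserved under images, so the image of the $\Sigma_1$-part of $\mathrm{ch}(\mathcal K)$ witnesses that $\mathcal J$ is a translated model.

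(c) An inconsistent $\mathcal K_2$ entails an atom on a fresh constant, which $\mathcal K$ does not. For consistent $\mathcal K_2$, it suffices to compare Boolean UCQs, since answers can be substituted into queries. Boolean CQs are finite structures, so (C1) gives the claim. ∎

## B Proofs of the Lower Bounds

### B.1 Queue systems

A *queue system* consists of a word $b_1\dots b_n\in\{0,1\}^n$, with $n\ge1$, and a finite directed graph with designated *initial* and *accepting* vertices. Each vertex $v$ has bits $\mathit{in}(v)$ and $\mathit{out}(v)$ and a set $\mathit{dir}(v)\subseteq\{0,1\}$.

A *run* is a walk $\pi=v_1\dots v_m$ that is empty or starts at an initial vertex. It extends the given word by $b_{n+i}=\mathit{out}(v_i)$. It is *legal* if $\mathit{in}(v_i)=b_i$ for all $i\le m$, and *accepting* if it ends in an accepting vertex. The system is *terminating* if it has finitely many legal runs.

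In a terminating system, a legal run $\pi$ is *winning* if it is accepting, or if for each $d\in\{0,1\}$ there is a winning legal run $\pi v$ with $d\in\mathit{dir}(v)$. The system is *winning* if the empty run is.

**Lemma B.1.** *For some ExpTime-complete language, one can compute from a word $w$, in polynomial time, a terminating queue system that is winning iff $w$ is in the language.*

*Proof.* Alternating polynomial space equals ExpTime [CKS81]. So some ExpTime-complete language is decided by an alternating machine with tape alphabet $\{0,1\}$ that halts on all computation paths and stays within cells $1,\dots,n$, where $n$ is polynomial in $|w|$. We may assume that it has two transition functions $\delta_0,\delta_1$ and starts on cell 1 in a non-halting state $z_0$. Let $b_1\dots b_n$ be the initial tape.

The vertices are the tuples $(j,s,z,k,r,d)$, where $j,k\in\{1,\dots,n\}$, $s,r,d\in\{0,1\}$, $z$ is a non-halting state, and $s=r$ if $j=k$. Such a vertex says that cell $j$ contains $s$, and that the machine is in state $z$, scans $r$ in cell $k$, and applies $\delta_d$. Let $\delta_d(z,r)=(z',r',\mu)$, where $\mu$ is the head move. Then:

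- $\mathit{in}=s$, and $\mathit{out}$ is $r'$ if $j=k$ and $s$ otherwise.
- $\mathit{dir}=\{d\}$ if $j=1$ and $z$ is universal. Otherwise $\mathit{dir}=\{0,1\}$.
- If $j<n$, the successors are all vertices $(j+1,\cdot,z,k,r,d)$.
- If $j=n$, the successors are all vertices $(1,\cdot,z',k+\mu,\cdot,\cdot)$. There are none if $z'$ is halting.
- The vertex is initial if $j=k=1$ and $z=z_0$. It is accepting if $j=n$ and $z'$ is accepting.

Runs proceed in rounds of $n$ vertices, and the first vertex of a round fixes $r$ and $d$. Suppose that the last $n$ bits before a round form the current tape. If $r$ is not the scanned bit, the round cannot legally pass cell $k$. Otherwise there is exactly one legal round with these $r$ and $d$, and it outputs the next tape.

Thus legal runs of length $mn$ correspond to computation paths with $m$ steps, and the system is terminating. By induction from the halting configurations, such a run is winning iff the configuration it reaches is accepting. ∎

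### B.2 The host and the guest

Fix a terminating queue system. Let $\Sigma_2$ consist of a role name $P$ and concept names $W_0,W_1,D_0,D_1$. We define a rooted generator. Its base nodes are the constants $a,o,o'$ and one constant $o_A$ for each of the four concept names $A$. The set $F$ consists of $P(o,o')$ and the four facts $A(o_A)$. The only arrows from base nodes are $a\leadsto c_1$ and $a\leadsto c'_1$.

The states are listed below, where $1\le i\le n$, $b,d\in\{0,1\}$, and $v$ ranges over the vertices.

| State | $\rho$ | $\lambda$ | $\leadsto$-successors |
|---|---|---|---|
| $c_i$ | $P$ | $W_{b_i}$ | $c_{i+1}$ if $i<n$; $x$ and all initial vertices if $i=n$ |
| $v$ | $P$ | $W_{\mathit{out}(v)}$ and all $D_d$ with $d\in\mathit{dir}(v)$ | the graph successors of $v$; $x$; $t_{1-\mathit{in}(v),1}$; also $s_1$ if $v$ is accepting |
| $x$ | $P$ | all four names | $s_1$ |
| $s_1$ | $P$ | all four names | $s_2$ |
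| $s_2$ | $P,P^-$ | all four names | none |
| $t_{b,i}$ | $P^-$ | $W_b$ if $i=n$, otherwise none | $t_{b,i+1}$ if $i<n$ |
| $c'_i$ | $P$ | $W_{b_i}$ | $c'_{i+1}$ if $i<n$; $g_0,g_1$ if $i=n$ |
| $g_d$ | $P$ | $D_d$ | $g_0,\ g_1,\ t'_{0,1},\ t'_{1,1}$ |
| $t'_{b,i}$ | $P^-$ | $W_b$ if $i=n$, otherwise none | $t'_{b,i+1}$ if $i<n$ |

The unravelling is $L=H\cup G\cup F$. The *host* $H$ consists of the edge from $a$ to $ac_1$ and the subtree at $ac_1$. The *guest* $G$ is defined in the same way from $ac_1'$. Lemma A.1 gives a restricted instance with $U\rightleftarrows L$.

For a run $\pi$, let $[\pi]$ be the host node $ac_1\dots c_n\pi$. The *main nodes* of the guest are those with state $c'_n$, $g_0$ or $g_1$. A *tail* is a path of $n$ nodes with states $t_{b,1},\dots,t_{b,n}$ or $t'_{b,1},\dots,t'_{b,n}$. Its $P$-edges point towards the node it is attached to.

A *sink* is a pair of nodes $ws_1$, $ws_1s_2$. Any tree over $\Sigma_2$ whose nodes are nulls maps into a sink: send the nodes of even depth to $ws_1$ and the others to $ws_1s_2$.

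A node *sees* a bit $b$ if some directed $P$-walk of length $n$ leads to it from a node in $W_b$.

**Lemma B.2.** *Let $\pi$ be a run of length $m-1$. In $H$, the node $[\pi]x$ sees only $b_m$. A node $[\pi v]$ sees exactly $b_m$ and $1-\mathit{in}(v)$, so it sees both bits iff $\mathit{in}(v)=b_m$.*

*Proof.* A backward walk of length $n$ from either node goes up $j$ steps and then descends $n-j$ steps into a tail. If $0<j<n$, it ends in an unlabeled node. If $j=n$, it ends in the ancestor of depth $m$, which is in $W_{b_m}$ and not in $W_{1-b_m}$. The case $j=0$ is possible only for $[\pi v]$, and gives the bit $1-\mathit{in}(v)$. ∎

**Lemma B.3.** *The host maps into a finite subset of itself.*

*Proof.* Delete the subtree at $[\pi v]$ whenever $\pi$ is legal and $\pi v$ is not. What remains is finite, because the system is terminating. Map it identically.

Consider a deleted subtree at $[\pi v]$, where $\pi v$ has length $m$. Then $1-\mathit{in}(v)=b_m$. Send $[\pi v]$ to $[\pi]x$, which belongs to all four concepts. Send the $i$-th node of its tail to the $i$-th ancestor of $[\pi]x$. This preserves the label $W_{b_m}$ at the end of the tail. Every other child of $[\pi v]$ is attached by the role $P$ alone, so its subtree can be sent to the sink below $[\pi]x$. ∎

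**Lemma B.4.** *Let $h:G\to H$ be a homomorphism, and let $u$ be a main node with $h(u)=[\pi]$, where $\pi$ is legal and not accepting. Then for each $d\in\{0,1\}$ there is a legal run $\pi v$ with $h(ug_d)=[\pi v]$ and $d\in\mathit{dir}(v)$.*

*Proof.* The node $h(ug_d)$ is a $P$-successor of $[\pi]$, so it is $[\pi]x$ or some $[\pi v]$. It sees both bits, because $ug_d$ has both tails. By Lemma B.2, it is $[\pi v]$ with $\pi v$ legal. It belongs to $D_d$, so $d\in\mathit{dir}(v)$. ∎

**Lemma B.5.** *$G\to H$ iff the queue system is winning.*

*Proof.* ($\Rightarrow$) A homomorphism fixes $a$, so it sends $ac'_1\dots c'_n$ to $[\varepsilon]$. By Lemma B.4 and induction from the longest legal runs, a legal run $\pi$ is winning whenever $[\pi]$ is the image of a main node. In particular, $\varepsilon$ is winning.

($\Leftarrow$) Send each $ac'_1\dots c'_i$ to $ac_1\dots c_i$ and continue downwards. Suppose that a main node $u$ has been sent to $[\pi]$, with $\pi$ winning. If $\pi$ is accepting, send the subtrees at $ug_0$ and $ug_1$ to the sink at $[\pi]s_1$. Otherwise, send $ug_d$ to $[\pi v]$ for a winning legal run $\pi v$ with $d\in\mathit{dir}(v)$. This node sees both bits, so both tails of $ug_d$ can be mapped. ∎

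**Lemma B.6.** *Every endomorphism $h$ of $L$ with finite image maps $G$ into $H$.*

*Proof.* The node $h(ac_1')$ is $ac_1$ or $ac_1'$. There is an infinite directed $P$-walk from $ac'_1$, and every directed $P$-walk from this node increases the depth at each step. As the image is finite, $h(ac'_1)=ac_1$.

The set of host nodes other than $a$ is closed under $P$-successors, so all guest nodes outside tails are sent to host nodes. The set of all host nodes is closed under $P$-predecessors, so the same holds for the tails. ∎

### B.3 Lower bounds in Theorems 5.2, 5.3 and 6.2

**Lemma B.7.** *Consider the instance built in B.2.*

*(a) If the queue system is winning, then some KB with an extended ABox is both a universal solution and a universal UCQ-solution.*

*(b) If $\langle\mathcal T_2,\mathcal A_2\rangle$ is a solution of either kind, then there is a homomorphism $G\to H$ whose image has at most $2|\mathcal A_2|$ elements.*

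*Proof.* (a) By Lemmas B.3 and B.5, $L$ maps into a finite subset $\mathcal A_2$ of itself. By Lemma 3.1(b,c), $\langle\emptyset,\mathcal A_2\rangle$ is a solution of both kinds.

(b) We first show that $\mathcal A_2\rightleftarrows L$. For a universal solution, this is Lemma 3.1(a).

For a universal UCQ-solution, $C=\mathrm{ch}(\mathcal T_2,\mathcal A_2)\rightleftarrows_fL$. So constants and pairs of constants have the same types in $C$ as in $L$:
$$\mathbf t_C(o_A)=\{A\},\quad \mathbf t_C(o)=\{\exists P\},\quad \mathbf t_C(o')=\{\exists P^-\},\quad \mathbf r_C(o,o')=\{P\}.$$
Since $C$ satisfies the positive inclusions of $\mathcal T_2$, each of them has identical sides. Hence $C\rightleftarrows\mathcal A_2$ by (C1), and Lemma A.2(b) gives $\mathcal A_2\rightleftarrows L$.

The composition $L\to\mathcal A_2\to L$ has at most $2|\mathcal A_2|$ elements in its image. By Lemma B.6, it maps $G$ into $H$. ∎

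Lemmas B.1, B.5 and B.7 prove ExpTime-hardness in Theorems 5.2 and 6.2.

For the size bounds, take the word $0^n$ and the vertices $(j,c,s,d)$ with $1\le j\le n$ and $c,s,d\in\{0,1\}$, where $c$ is a carry bit. Put $\mathit{in}=s$, $\mathit{out}=s\oplus c$ and $\mathit{dir}=\{d\}$. The initial vertices are $(1,1,\cdot,\cdot)$. For $j<n$, the successors of $(j,c,s,d)$ are the vertices $(j+1,s\wedge c,\cdot,\cdot)$. A vertex $(n,c,s,d)$ is accepting and has no successors if $s\wedge c=1$. Otherwise its successors are the initial vertices.

A legal run increments an $n$-bit counter in each round and chooses $d$ freely at each step. It becomes accepting after exactly $\ell=n2^n$ steps. So the system is terminating and winning, and its instance has solutions of both kinds. The graph has $O(n)$ vertices and edges, so the instance has size $O(n)$.

By Lemma B.4, any homomorphism $G\to H$ sends $ac'_1\dots c'_ng_{d_1}\dots g_{d_\ell}$ to a node $[v_1\dots v_\ell]$ with $\mathit{dir}(v_i)=\{d_i\}$ for all $i$. These $2^\ell$ images are distinct. By Lemma B.7(b), every solution of either kind has at least $2^{\ell-1}\ge2^{2^n}$ ABox assertions. ∎

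### B.4 Lower bound in Theorem 6.3

For each host state $q$, add a fresh target role name $P_q$ to $\rho(q)$. Let $H^+$ be the resulting host, let $L^+=H^+\cup G\cup F$, and take the instance given by Lemma A.1. By Lemmas B.1 and B.5, it suffices to show that this instance has a universal UCQ-solution with a simple ABox iff $G\to H$.

($\Leftarrow$) Let $\mathcal A_2=F\cup\{\exists P_{c_1}(a)\}$. For host states $p,q$, let $\mathcal T_2$ contain $\exists P_p^-\sqsubseteq\exists P_q$ if $p\leadsto q$, $P_q\sqsubseteq R$ for $R\in\rho(q)$, and $\exists P_q^-\sqsubseteq A$ for $A\in\lambda(q)$. Then $H^+\cup F$ is a model of this KB and maps into every model of it. Since $G\to H$, we obtain $\mathrm{ch}(\mathcal T_2,\mathcal A_2)\rightleftarrows H^+\cup F\rightleftarrows L^+$.

($\Rightarrow$) Let $\langle\mathcal T_2,\mathcal A_2\rangle$ be such a solution, and let $C$ be its chase. All elements of $C$ and of $L^+$ are connected to constants. So Lemma A.2(b) gives homomorphisms $f:L^+\to C$ and $g:C\to L^+$.

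The node $y=f(ac'_1)$ is a $P$-successor of $a$. It is not a constant, since $a$ has no constant neighbor in $L^+$. Hence $y=aR$ for some basic role $R$, and $R\in\mathbf r_{L^+}(a,g(y))$.

Suppose that $g(y)=ac'_1$. Then $R=P$, so (C2) gives $\exists P^-\sqsubseteq_{\mathcal T_2}W_{b_1}$. As $P(o,o')\in C$, the fact $W_{b_1}(o')$ is in $C$ and hence in $L^+$, which is false.

Thus $g(y)=ac_1$. As in the proof of Lemma B.6, $g\circ f$ maps $G$ into $H^+$. The guest does not use the new roles, so $G\to H$. ∎

## C Proofs of the Upper Bounds

In C.1–C.3, $\mathcal T$ is a positive TBox over $\Sigma_2$. A structure $I$ is *$\mathcal T$-presentable* if $I\rightleftarrows\mathrm{ch}(\mathcal T,\mathcal A)$ for some finite structure $\mathcal A$.

### C.1 Pruning a rooted structure

Let $V$ be the unravelling of a rooted generator with states $Q$. For $q\in Q$, let $V_q$ be the tree generated from $q$. Its root is a null, also written $q$, with concept names $\lambda(q)$. For a node $u$ of $V$, put
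$$S(u)=\{q\in Q\mid (V_q,q)\to(V,u)\}.$$

An assignment $\sigma$ of sets of states to nodes is *supported at $u$* if every $q\in\sigma(u)$ satisfies two conditions:

- $\lambda(q)\subseteq\mathbf t_V(u)$;
- for each $q\leadsto q'$, some neighbor $v$ of $u$ has $\rho(q')\subseteq\mathbf r_V(u,v)$ and $q'\in\sigma(v)$.

Building homomorphisms level by level shows that $S$ is the greatest assignment that is supported everywhere.

**Lemma C.1.** *In exponential time one can compute $S$ on the base nodes, and a function $\Phi$ such that $S(up)=\Phi(S(u),p)$ for every node $up$.*

*Proof.* Support at a node with state $p$ depends only on $p$, the set $X$ assigned to its parent, its own set $Y$, and the sets $(Z_{p'})_{p\leadsto p'}$ assigned to its children. Let $\Omega$ be the greatest set of triples with the following property: each $(X,p,Y)\in\Omega$ is supported by some family $(Z_{p'})$ such that $(Y,p',Z_{p'})\in\Omega$ for all $p\leadsto p'$. There are $|Q|4^{|Q|}$ triples and at most $2^{|Q|^2}$ families for each. So $\Omega$ can be computed in exponential time by elimination. Put
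$$\Phi(X,p)=\bigcup\{Y\mid(X,p,Y)\in\Omega\}.$$

The set of all triples $(S(u),p,S(up))$ has the property above. Hence $S(up)\subseteq\Phi(S(u),p)$. Conversely, let $(S(u),p,Y)\in\Omega$. Choosing supporting families repeatedly gives an assignment on the subtree at $up$ with value $Y$ at $up$. Its pointwise union with $S$ is supported everywhere, so $Y\subseteq S(up)$.

For the base, enumerate the assignments $\sigma$ on the nodes of depth at most 1. Keep those that are supported at all base nodes and satisfy $(\sigma(a),p,\sigma(ap))\in\Omega$ for all nodes $ap$ of depth 1. The restriction of $S$ is among them. By the same extension argument, each of them is contained in $S$. So their union gives $S$ on the base. ∎

Preorder the neighbors of a node $u$ by
$$v\le_uv'\quad\text{iff}\quad \mathbf r_V(u,v)\subseteq\mathbf r_V(u,v')\ \text{ and }\ S(v)\subseteq S(v').$$
Fix a linear order on $Q$. A child $c$ of $u$ is *kept* if:

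- $c\not\le_uv$ for every neighbor $v$ of $u$ that is not a child of $u$;
- $c$ is $\le_u$-maximal among the children of $u$;
- $c$ has the least state among the children equivalent to it.

Let $M$ be the restriction of $V$ to the base nodes and the nodes reached from them through kept children. If $u$ is a node of $M$, then every neighbor of $u$ in $V$ is $\le_u$ some neighbor in $M$. Moreover, a kept child of $u$ is $\le_u$ no other neighbor in $M$.

**Lemma C.2.** *$V\rightleftarrows M$, and every endomorphism of $M$ fixes all its nodes.*

*Proof.* Every neighbor used to support $S$ can be replaced by a neighbor in $M$ that is at least as large. So $S$ is supported within $M$, and
$$(V_q,q)\to(M,u)\quad\text{for all nodes $u$ of $M$ and all } q\in S(u).\tag{1}$$
To map $V$ into $M$, fix the base. For each node $aq$ of depth 1, choose $v$ in $M$ with $aq\le_av$. Then $q\in S(aq)\subseteq S(v)$, so (1) maps the subtree at $aq$ with its root going to $v$. The converse direction is the inclusion $M\subseteq V$.

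Let $e$ be an endomorphism of $M$. It fixes the base nodes, which are constants. Suppose that it fixes $u$, and let $c$ be a kept child of $u$. Then $\mathbf r_V(u,c)\subseteq\mathbf r_V(u,e(c))$. Composing (1) with $e$ gives $S(c)\subseteq S(e(c))$. Thus $c\le_ue(c)$, and therefore $e(c)=c$. ∎

### C.2 Presentability of rooted structures

Let $I$ be the structure $M$ or a chase. A node $c$ with parent $u$ is *$\mathcal T$-plain* in $I$ if, for some basic role $R$,
$$\mathbf r_I(u,c)=\rho_{\mathcal T}(R)\quad\text{and}\quad\mathbf t_I(c)=\tau_{\mathcal T}(R).$$
Let $I_{\le k}$ be the restriction of $I$ to the nodes of depth at most $k$.

**Lemma C.3.** *Suppose that $I$ satisfies $\mathcal T$ and that all its nodes of depth greater than $k$ are $\mathcal T$-plain. Then there are homomorphisms in both directions between $I$ and $C=\mathrm{ch}(\mathcal T,I_{\le k+1})$ that fix the nodes of $I$ of depth at most $k$.*

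*Proof.* The homomorphism $C\to I$ comes from (C1). We define $h:I\to C$ by induction on depth, maintaining $\mathbf t_I(u)\subseteq\mathbf t_C(h(u))$. Up to depth $k$, take the identity. The invariant holds there because all facts involving these nodes lie in $I_{\le k+1}$.

Let $c$ be a deeper node with parent $u$, and let $R$ witness that $c$ is plain. Then $\exists R\in\mathbf t_I(u)$, so $h(u)$ has an $R$-successor in $C$. Take it as $h(c)$. Since $C$ satisfies $\mathcal T$, we have $\rho_{\mathcal T}(R)\subseteq\mathbf r_C(h(u),h(c))$ and $\tau_{\mathcal T}(R)\subseteq\mathbf t_C(h(c))$. ∎

**Lemma C.4.** *$V$ is $\mathcal T$-presentable iff $M$ satisfies $\mathcal T$ and all but finitely many nodes of $M$ are $\mathcal T$-plain in $M$.*

*Proof.* ($\Leftarrow$) Apply Lemmas C.2 and C.3.

($\Rightarrow$) Let $C=\mathrm{ch}(\mathcal T,\mathcal A)$, with homomorphisms $f:M\to C$ and $g:C\to M$. By Lemma C.2, $g\circ f$ is the identity on $M$. So $f$ is injective and preserves the types $\mathbf t$ and $\mathbf r$ exactly. In particular, $M$ satisfies $\mathcal T$.

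By injectivity, for all but finitely many nodes $c$ of positive depth, $f(c)$ is a node $wR$ of positive depth in $C$. The path in $M$ from the base down to $c$ is sent to a simple path in $C$ from a constant to $wR$. Such a path must enter $wR$ from $w$. So $f$ sends the parent of $c$ to $w$, and $c$ is plain by (C2). ∎

**Proposition C.5.** *One can decide in exponential time whether the unravelling $V$ of a rooted generator is $\mathcal T$-presentable. If it is, then a witness $\mathcal A$ exists with at most $|\Delta|(|Q|+1)^{k+1}$ elements, where $k=|Q|2^{|Q|}$.*

*Proof.* Call $(S(u),p)$ the *profile* of a node $up$. There are at most $k$ profiles. By Lemma C.1, the profile of a node determines the values of $S$ at its parent, at itself and at its children. Hence it determines which children are kept, their profiles, and the types $\mathbf t_M(up)$ and $\mathbf r_M(u,up)$.

Starting from the kept children of the base nodes, construct the graph of the profiles that occur in $M$, with edges from parents to kept children. This takes exponential time. Whether $M$ satisfies $\mathcal T$ can be read off the base and these profiles.

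If a profile of non-plain nodes is reachable from a cycle, then $M$ has infinitely many non-plain nodes. Otherwise, no profile repeats on a path to a non-plain node, so all non-plain nodes have depth at most $k$. This decides the condition of Lemma C.4. If the condition holds, Lemma C.3 gives the witness $M_{\le k+1}$. ∎

### C.3 Components without constants

The structure $U$ is the unravelling of a ground generator with $O(N)$ states and base nodes, obtained by restricting the labels of the generator of $\mathrm{ch}(\mathcal K)$ to $\Sigma_2$. First discard the states that are unreachable from the base. Then delete all arrows into states $q$ with $\rho(q)=\emptyset$.

Let $U_0$ be the unravelling of the result, which is also the unravelling of a rooted generator. For each state $q$, let $U_q$ be the tree generated from $q$ by the remaining arrows, with root $q$. It is connected and constant-free, and $U_q\to U$. Put
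$$Q_\emptyset=\{q\mid\rho(q)=\emptyset,\ U_q\neq\emptyset\}.$$
Then $U$ is the disjoint union of $U_0$ and one or more copies of $U_q$ for each $q\in Q_\emptyset$.

Let $U_q^\bullet$ be $U_q$ with its root replaced by a fresh constant. This is again the unravelling of a rooted generator. For a basic role $R$, let $C_R=\mathrm{ch}(\mathcal T,\{R(x,y)\})$, where $x,y$ are distinct nulls.

**Lemma C.6.** *Let $\mathcal A$ be finite, nonempty, connected and constant-free, and suppose that $C=\mathrm{ch}(\mathcal T,\mathcal A)\rightleftarrows_fU_q$. Then at least one of the following holds:*

*(i) $C\to_fC_R$ and $C_R\to C$ for some basic role $R$;*

*(ii) $(C,d)\rightleftarrows(U_p,p)$ for some element $d$ of $C$ and some state $p$.*

*Proof.* Assume that (i) fails. If a basic role $R$ is nonempty in $C$, then $C_R\to C$ by (C1), so some finite subset of $C$ does not map into $C_R$. Choose a nonempty finite connected $K\subseteq C$ that contains such a subset for each of these roles.

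Every homomorphism $K\to C$ has an element of $\mathcal A$ in its image. Otherwise the image, being connected, would lie in the subtree at a node $uR$ of depth 1, and this subtree maps into $C_R$. Writing $|I|$ for the number of facts in $I$, we obtain:

(∗) *If $I$ is finite and connected and $K\to I$, then the image of every homomorphism $I\to C$ lies within distance $|I|$ of the elements of $\mathcal A$.*

Only finitely many elements of $C$ lie within any given distance of the elements of $\mathcal A$.

*Step 1: a homomorphism from $U_q$ to $C$.* Since $K\to U_q$, we can write $U_q$ as an increasing union of finite connected structures into which $K$ maps. Each of them maps into $C$. By (∗) and Lemma A.2(a), there is a homomorphism $f:U_q\to C$.

Call a node $w$ of $U_q$ *heavy* if $K$ maps into the subtree at $w$. These rooted subtrees have finitely many isomorphism types. So there is a bound $b$ such that every heavy node occurs in a connected $I\subseteq U_q$ with $K\to I$ and $|I|\le b$. By (∗), the set
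$$X=\{f(w)\mid w\text{ is heavy}\}$$
is finite.

*Step 2: an image of $C$ that cannot be collapsed further.* By (∗), each element of $C$ has only finitely many images under the endomorphisms of $C$. Enumerate the pairs of elements as $(x_i,y_i)$, $i\ge1$. Let $\mathcal E_0$ be the set of all endomorphisms. If some member of $\mathcal E_{i-1}$ identifies $x_i$ and $y_i$, call this pair *selected* and let $\mathcal E_i$ be the set of those members. Otherwise let $\mathcal E_i=\mathcal E_{i-1}$.

Choose one member from each $\mathcal E_i$ and apply Lemma A.2(a). This gives an endomorphism $e$ that identifies all selected pairs. For any endomorphism $e'$, the map $e'\circ e$ also identifies them, so it belongs to every $\mathcal E_i$. Hence any pair identified by $e'\circ e$ is selected, and is already identified by $e$. Therefore every endomorphism of $C$ is injective on the elements of the connected structure $C'=e(C)$.

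*Step 3: a homomorphism from $C'$ to a subtree.* Write $C$ as an increasing union of finite connected structures $I_k\supseteq K$, and choose homomorphisms $g_k:I_k\to U_q$. By (∗) and Lemma A.2(a), some endomorphism $e'$ of $C$ agrees, on every finite set, with infinitely many of the maps $f\circ g_k$. By Steps 1 and 2, the set $Y$ of elements $y$ of $C'$ with $e'(y)\in X$ is finite.

Let $J$ be finite and connected, with $e(K)\subseteq J\subseteq C'$. Choose $k$ such that $J\subseteq I_k$ and $f\circ g_k$ agrees with $e'$ on $J$. Since $g_k(J)$ is connected, it lies in the subtree at its node of least depth. Write this node as $w=g_k(y)$, with $y$ an element of $J$, and let $p$ be its state. The subtree at $w$ contains $g_k(e(K))$, so $w$ is heavy. As $e'(y)=f(w)$, we have $y\in Y$, and $g_k$ and $f$ give
$$(J,y)\to(U_p,p)\to(C,e'(y)).$$

Let $J$ run through an increasing sequence with union $C'$. There are finitely many possible pairs $(y,p)$, so one of them occurs infinitely often. Fix it. Since $C'$ is connected and $U_p$ is locally finite, Lemma A.2(a) yields
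$$(C',y)\to(U_p,p)\to(C,d),\qquad\text{where } d=e'(y).$$

*Step 4: closing the cycle.* The endomorphism $s=e\circ e'$ maps $C'$ injectively into itself, and the orbit of $y$ under $s$ is finite by Step 2. So $s^m(y)=y$ for some $m\ge1$. The map $s^{m-1}\circ e$ sends $C$ into $C'$ and sends $d$ to $s^m(y)=y$. Thus $(C,d)\to(C',y)$, and (ii) follows. ∎

The *blocks* for $\mathcal T$ are the following structures:

- $U_0$;
- each $U_p$ such that $U_p^\bullet$ is $\mathcal T$-presentable;
- each $C_R$ such that $C_R\to_fU$.

**Proposition C.7.** *There is a finite $\mathcal A$ with $\mathrm{ch}(\mathcal T,\mathcal A)\rightleftarrows_fU$ iff*

*(a) $U_0$ is $\mathcal T$-presentable, and*

*(b) for every $q\in Q_\emptyset$ there is a block $I$ with $U_q\to_fI$.*

*In this case $\mathcal A$ can be chosen of size $2^{2^{O(N)}}$.*

*Proof.* ($\Leftarrow$) For each block we choose a finite structure whose chase is homomorphically equivalent to it. For $U_0$, use Proposition C.5. For $U_p$, apply Proposition C.5 to $U_p^\bullet$ and turn the fresh constant back into a null. For $C_R$, take $\{R(x,y)\}$.

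Only the first of these structures can contain constants. Rename their nulls apart and let $\mathcal A$ be their union, which has size $2^{2^{O(N)}}$. Its chase is the disjoint union of their chases. Every block $I$ satisfies $I\to_fU$, so $\mathrm{ch}(\mathcal T,\mathcal A)\to_fU$. The converse follows from (b) and the decomposition of $U$.

($\Rightarrow$) Let $\mathcal B_0$ be the union of the connected components of $\mathcal A$ that contain a constant, and let $\mathcal B_1,\dots,\mathcal B_m$ be the other components. Then $\mathrm{ch}(\mathcal T,\mathcal A)$ is the disjoint union of the structures $J_i=\mathrm{ch}(\mathcal T,\mathcal B_i)$, and $J_i$ is connected for $i\ge1$. The elements connected to constants are exactly those of $J_0$ on one side and those of $U_0$ on the other. So Lemma A.2(b) gives $J_0\rightleftarrows U_0$, which is (a).

For (b), let $q\in Q_\emptyset$. We may assume that $U_q\not\to_fU_0$. Choose $q'\in Q_\emptyset$ such that $U_q\to_fU_{q'}$ and $U_{q'}$ is maximal in the preorder $\to_f$ on $\{U_z\mid z\in Q_\emptyset\}$.

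By Lemma A.2(c), $U_{q'}\to_fJ_i$ for some $i$. Our assumption implies $J_i\not\to_fU_0$, so $i\ne0$. By Lemma A.2(c) again, $J_i\to_fU_z$ for some $z\in Q_\emptyset$. Maximality gives $U_z\to_fU_{q'}$. Hence $J_i\rightleftarrows_fU_{q'}$, and Lemma C.6 applies to $C=J_i$.

In case (i), $C_R\to C\to_fU$. So $C_R$ is a block, and $U_q\to_fC_R$.

In case (ii), let $k$ be the depth of $d$. By (C2) and Lemma C.3,
$$(U_p,p)\rightleftarrows(C,d)\rightleftarrows(\mathrm{ch}(\mathcal T,C_{\le k+1}),d).$$
Replacing $d$ in $C_{\le k+1}$ by the fresh constant shows that $U_p^\bullet$ is $\mathcal T$-presentable. So $U_p$ is a block, and $U_q\to_fC\to U_p$. ∎

### C.4 Upper bounds in Theorems 5.2, 5.3, 6.2 and 6.3

**Theorem 6.2.** Deleting the disjointness assertions of a consistent KB preserves its consistency and its chase. So by Lemma 3.1(c), a universal UCQ-solution exists iff conditions (a) and (b) of Proposition C.7 hold for some positive TBox over $\Sigma_2$.

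There are $2^{O(N^2)}$ such TBoxes. For each of them, the conditions require polynomially many presentability tests and polynomially many tests of $\to_f$ with a constant-free left side. All structures involved have generators of polynomial size. By Proposition C.5 and Theorem A.3, the total time is exponential. The size bound is part of Proposition C.7. ∎

**Theorem 5.2.** By [ABCR13, Theorem 5.5], non-emptiness for universal solutions with extended ABoxes is in ExpTime. For instances without disjointness assertions, this also follows from Lemmas 3.1 and A.2(b) and the test above with $\mathcal T=\emptyset$. ∎

**Theorem 5.3.** Suppose that a universal solution exists. By Lemma 3.1(a), we may take it to be $\langle\emptyset,\mathcal A_2\rangle$ with $\mathcal A_2\rightleftarrows U$. Every finite structure is homomorphically equivalent to its chase with the empty TBox. So Proposition C.7, with $\mathcal T=\emptyset$, gives $\mathcal A$ of size $2^{2^{O(N)}}$ such that $\mathcal A\rightleftarrows_fU$. As $\mathcal A$ and $\mathcal A_2$ are finite, $\mathcal A\rightleftarrows\mathcal A_2$. They therefore have the same models, and $\langle\emptyset,\mathcal A\rangle$ is a universal solution. ∎

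**Theorem 6.3.** By Lemma 3.1(c), a universal UCQ-solution mentions only constants of $\mathcal A_1$. So there are exponentially many candidates with a simple ABox, each of polynomial size. Each consistent candidate is checked by applying Theorem A.3 in both directions, since by (C1) agreement on CQs implies agreement on UCQs. ∎
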